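# A SHORT PROOF OF THE LIMIT THEOREMS FOR DECENTRALIZED LOCALLY PRIVATE QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the estimation of a mixture quantile from one-bit private responses on a gossip network. Anonymous (2027) obtained a linear expansion and a functional central limit theorem for this problem, with a growing number of nodes and growing communication intervals. We give a short, self-contained proof with the same remainder and growth conditions. Monotonicity of distribution functions keeps the network mean close, path by path, to a linear recursion driven by the same noise. One telescoping identity then evaluates all partial sums of that recursion. The proof needs no preliminary consistency theorem, no mean-square rate for the iterates, and no separate analysis of the functional remainder. The same comparison gives the last-iterate limit.

## 1 INTRODUCTION

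A quantile can be estimated by moving a threshold up or down after each observation (Robbins & Monro, 1951). The average of these thresholds is asymptotically normal (Polyak & Juditsky, 1992). A functional limit for the partial sums gives more, because the trajectory can then be used to studentize its own average (Lee et al., 2022).

This approach was developed for smooth distributed problems by Li et al. (2022), and Gu & Chen (2024) treat smooth inference without a server. For locally private quantiles, Liu et al. (2023) consider one stream and Cai et al. (2026) consider clients coordinated by a server. Anonymous (2027), cited below as DLQ, replaces the server by gossip. Its main result is a linear expansion of the spatial–temporal average, together with the resulting functional limit.

Such proofs usually begin by controlling the nonlinear iterates. DLQ derives a mean-square rate, uses it to bound the remainders of an Abel summation, and invokes a further maximal inequality to make the bounds uniform in time. Recent general theorems take this control as an input, either as almost sure convergence (Cheng & Zhang, 2026) or as a moment bound (Li, Liang & Zhang, 2026). Supplying it takes work, since the quantile drift is bounded and cannot be globally strongly monotone. Known remedies include special Lyapunov functions (Costa & Gadat, 2020) and projection (Li, Lei & Wu, 2026a).

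We begin with the linear recursion instead. Each score is centered at the threshold actually queried, and the resulting noise drives the linear recursion. The discontinuous scores then cancel exactly from the difference of the two recursions. That difference obeys a scalar recursion with a monotone drift, which pushes it into a small interval and then contracts it.

The ingredients have classical sources. Comparison with a linear recursion goes back at least to Kersting (1977) and Ruppert (1982). The closest form is the pathwise decomposition of Mokkadem & Pelletier (2007), and Li, Lei & Wu (2026b) use a related coupling for smooth decentralized problems. Tsitsiklis (1994) combines noise subtraction with monotonicity. Our telescoping identity is a martingale–coboundary decomposition (Gordin, 1969), with essentially the weights of Polyak & Juditsky (1992).

The algorithm and the limit theorems are those of DLQ. This paper contributes a simpler derivation.

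- One pathwise lemma handles stability, nonlinearity, and the feedback of network disagreement.
- One identity proves the expansion simultaneously for all partial sums. The functional limit then follows from the invariance principle for independent variables.
- The argument covers iterates that leave the parameter interval, and it needs no bound on successive differences of the step sizes.

Section 2 recalls the procedure, Section 3 states the theorems, and Section 4 discusses the scope of the method. Appendix A contains the complete proofs, and Appendix B compares them with earlier ones.

## 2 METHODOLOGY

**Problem formulation.** Node $k\le K$ receives i.i.d. observations $X_{k,t}$ with distribution function $F_k$ and density $f_k$. It has a weight $p_k$ and a level $\tau_k\in(0,1)$, where $\sum_kp_k=1$. The target $Q^\star$ solves $\sum_kp_kF_k(Q^\star)=\sum_kp_k\tau_k$. Write $f=\sum_kp_kf_k$ and $\kappa^2=\sum_kp_k^2$.

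**One-bit LDP score.** Let $U_{k,t}\sim\mathrm{Bernoulli}(r_k)$ and $V_{k,t}\sim\mathrm{Bernoulli}(1/2)$, with all observations and coins independent. The debiased randomized response at threshold $q$ is

$$g_{k,t}(q)=\tau_k-\frac{U_{k,t}\mathbf 1\{X_{k,t}<q\}+(1-U_{k,t})V_{k,t}-(1-r_k)/2}{r_k}.$$

Its mean is $\tau_k-F_k(q)$. Its two possible values have opposite signs and differ by $1/r_k$.

**Decentralized implementation.** All nodes start at $q_0$. Round $m\le T$ consists of the $E_m$ times $t_{m-1}<t\le t_m$, where $t_0=0$. At each of them, node $k$ sets

$$q_{k,t}=q_{k,t-1}+\frac{\gamma_m}{E_m}Kp_k\,g_{k,t}(q_{k,t-1}).$$

At the end of the round, the row vector $\boldsymbol q_{t_m}$ is replaced by $\boldsymbol q_{t_m}W$. Our $\gamma_m$ is denoted by $\gamma_{m-1}$ in DLQ.

**Averaging schemes.** With $\bar q_t=K^{-1}\sum_kq_{k,t}$, the estimators are

$$\widehat Q_T^{\rm st}=\frac1T\sum_{m=1}^T\bar q_{t_m},\qquad \widehat Q_{k,T}^{\rm time}=\frac1T\sum_{m=1}^Tq_{k,t_m},\qquad \widehat Q_T^{\rm space}=\bar q_{t_T}.$$

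## 3 THEORETICAL RESULTS

The network and the population quantities may vary with $T$. The schedule and the constants below are fixed, and $|q_0-Q^\star|$ is bounded. The four assumptions are those of DLQ.

**Assumption 1** (Densities). *On a compact interval $\Theta\ni Q^\star$, every $f_k$ is $L_f$-Lipschitz and at most $f_+$, and $f\ge f_->0$.*

**Assumption 2** (Responses and weights). *For positive constants, $r_k\ge r_{\min}$, $b_1\le Kp_k\le b_2$, and $s_-\le\overline S\le s_+$, where $\overline S=\kappa^{-2}\sum_kp_k^2\operatorname{Var}g_{k,t}(Q^\star)$.*

**Assumption 3** (Network). *$W$ is symmetric, nonnegative and doubly stochastic, with $\|W-J\|_2\le\bar\rho<1$ for $J=K^{-1}\mathbf 1\mathbf 1^\top$.*

**Assumption 4** (Schedule). *$\gamma_m\sim c_\gamma m^{-\alpha}$ and $E_m\sim c_Em^\beta$, where $c_\gamma,c_E>0$, $1/2<\alpha<1$ and $0\le\beta<2\alpha-1$.*

Assumption 1 says nothing outside $\Theta$, and the proofs in DLQ take the iterates to remain there (see its Section A.3). We work throughout under **either** of two readings:

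- (a) the iterates remain in $\Theta$, as in DLQ;
- (b) the iterates are unrestricted, and $[Q^\star-\delta_0,Q^\star+\delta_0]\subset\Theta$ for a fixed $\delta_0>0$.

Appendix B shows that the conclusions can fail if neither holds.

Put $\mathfrak n_T=t_T/\kappa^2$ and $\Delta_T=\sqrt K\,T^{(1+\beta)/2-\alpha}$, and define

$$\xi_m=\frac1{E_m}\sum_{t=t_{m-1}+1}^{t_m}\sum_{k=1}^Kp_k\{g_{k,t}(Q^\star)-\tau_k+F_k(Q^\star)\}.$$

**Theorem 1** (Uniform linear expansion). *Under Assumptions 1–4, with no restriction on the growth of $K$,*

$$\max_{n\le T}\left|\frac{\sqrt{\mathfrak n_T}}T\sum_{m=1}^n\left(\bar q_{t_m}-Q^\star-\frac{\xi_m}{f(Q^\star)}\right)\right|=O_p(\Delta_T)+o_p(1).\tag{1}$$

The case $n=T$ gives Theorem 1 of DLQ, whose remainder bound contains the right side of (1). That side vanishes when $K=o(T^{2\alpha-1-\beta})$.

**Corollary 1** (CLT). *Suppose also that $K=o(T^{2\alpha-1-\beta})$ and $\overline S/\{(1-\beta^2)f(Q^\star)^2\}\to\sigma_\star^2\in(0,\infty)$. Then $\sqrt{\mathfrak n_T}(\widehat Q_T^{\rm st}-Q^\star)\xrightarrow dN(0,\sigma_\star^2)$.*

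For the process version, let $H_m=\sum_{j\le m}E_j^{-1}$ and $s_m=H_m/H_T$, and set

$$Q_T(s)=\frac{\sqrt{\mathfrak n_T}}T\sum_{m\ge1:\,s_m\le s}(\bar q_{t_m}-Q^\star),\qquad \widehat V_T=\sum_{m=1}^T(s_m-s_{m-1})\Big\{Q_T(s_m)-\frac mTQ_T(1)\Big\}^2.$$

The unknown $Q^\star$ cancels from $\widehat V_T$.

**Theorem 2** (Functional CLT). *In the setting of Corollary 1, $Q_T\xrightarrow d\sigma_\star B$ in $\ell^\infty[0,1]$ for a standard Brownian motion $B$, and*

$$\frac{Q_T(1)}{\widehat V_T^{1/2}}\xrightarrow d\frac{B(1)}{\big[\int_0^1\{B(r)-r^{1/(1-\beta)}B(1)\}^2dr\big]^{1/2}}.\tag{2}$$

*If $C^{\rm SN}_{\varphi,\beta}$ is the $(1-\varphi)$-quantile of the absolute value of this limit, the coverage of $\widehat Q_T^{\rm st}\pm C^{\rm SN}_{\varphi,\beta}(\widehat V_T/\mathfrak n_T)^{1/2}$ tends to $1-\varphi$.*

The other two theorems of DLQ require no additional lemmas. Define $Q_{k,T}$ as $Q_T$, with $q_{k,t_m}$ in place of $\bar q_{t_m}$.

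**Theorem 3** (Node-wise averages). *Under Assumptions 1–4, almost surely,*

$$\max_k\sup_s|Q_{k,T}(s)-Q_T(s)|\le C\log(eK)\frac{\sqrt{\mathfrak n_T}}T\sum_{m=1}^T\gamma_m.\tag{3}$$

*If $K\log^2(eK)=o(T^{2\alpha-1-\beta})$, Corollary 1 and Theorem 2 therefore also hold for $\widehat Q_{k,T}^{\rm time}$ and $Q_{k,T}$.*

**Theorem 4** (Terminal average). *Under Assumptions 1–4 and $K=o(T^{\alpha-\beta})$,*

$$\left\{\frac{\kappa^2\overline S\gamma_T}{2f(Q^\star)E_T}\right\}^{-1/2}(\widehat Q_T^{\rm space}-Q^\star)\xrightarrow dN(0,1).$$

## 4 CONCLUDING REMARKS

The proof relies on two features of the quantile problem: the drift is scalar and monotone, and the scores are bounded. Smoothness enters only through an expansion at the single point $Q^\star$, and the graph enters only through Lemma 2. Other mean-preserving communication schemes that satisfy that lemma and use only past data are therefore covered too. Quantile regression would need a substitute for the scalar monotonicity step.

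## A TECHNICAL PROOFS

Besides Slutsky's lemma and the extended continuous mapping theorem, we use three classical facts about martingale differences $Y_i$.

- **Azuma (1967).** If $|Y_i|\le c_i$ for constants $c_i$, then $\mathbb P(|\sum_iY_i|>x)\le2\exp\{-x^2/(2\sum_ic_i^2)\}$.
- **Doob.** $\mathbb E\max_n(\sum_{i\le n}Y_i)^2\le4\sum_i\mathbb EY_i^2$.
- **Invariance principle (Prokhorov, 1956).** Suppose that each row of an array is independent, centered, of total variance one, and bounded by a constant tending to zero. Then the step process that jumps by $Y_n$ at time $\sum_{i\le n}\operatorname{Var}Y_i$ converges in law to $B$ in $\ell^\infty[0,1]$.

Translate so that $Q^\star=0$, and write $a=f(0)\in[f_-,f_+]$ and $e_m=\bar q_{t_m}$. Note that $K^{-1}\le\kappa^2\le\min(1,b_2/K)$. Constants, limits in $m$, and the phrase "for large $m$" are deterministic and uniform in $T\ge m$.

The functions $G_k(x)=F_k(x)-F_k(0)$ are nondecreasing, and we may assume that

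$$|G_k(x)-f_k(0)x|\le Cx^2\qquad\text{for all }x\in\mathbb R.\tag{4}$$

Under reading (b), this is Taylor's formula for $|x|\le\delta_0$, and it follows from $|G_k|\le1$ otherwise. Under reading (a), continue $G_k$ linearly outside $\Theta$ with its endpoint slopes. This changes none of its values at the iterates.

Write $\langle x_{k,t}\rangle_m=E_m^{-1}\sum_{t=t_{m-1}+1}^{t_m}\sum_kp_kx_{k,t}$ for the average over round $m$. With $\tilde g_{k,t}(q)=g_{k,t}(q)-\tau_k+F_k(q)$, we have $\xi_m=\langle\tilde g_{k,t}(0)\rangle_m$. The $\xi_m$ are independent, bounded and centered, with variances $\kappa^2\overline S/E_m$.

The noise actually received in round $m$ is $\zeta_m=\langle\tilde g_{k,t}(q_{k,t-1})\rangle_m$. Ordered by $t$ and then by $k$, the variables $\tilde g_{k,t}(q_{k,t-1})$ are martingale differences bounded by $1/r_{\min}$. Since gossip preserves the mean,

$$e_m=e_{m-1}-\gamma_m\langle G_k(q_{k,t-1})\rangle_m+\gamma_m\zeta_m.\tag{5}$$

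We compare this with

$$z_m=(1-a\gamma_m)z_{m-1}+\gamma_m\zeta_m,\qquad z_0=0.\tag{6}$$

For each fixed $m$, both $e_m$ and $z_m$ are bounded by a constant, so finitely many initial rounds can always be absorbed into $C$.

### A.1 TECHNICAL LEMMAS

The first lemma is a form of that of Chung (1954). Lemmas 2 and 4 correspond to the consensus and score estimates of DLQ. Lemma 3 is the main step.

**Lemma 1.** *Fix $c,\theta>0$, and let $u_m=m^{-\theta}(1+\lambda\log m)$, where $\lambda\in[0,1]$ may depend on $T$. Suppose that $x_m\ge0$ is bounded by a constant for each fixed $m$, and that for large $m$*

$$x_m\le(1-c\gamma_m)x_{m-1}+\gamma_mu_m\omega_m.$$

*Then $x_m=O(u_m)$ if $\omega_m=O(1)$, and $x_m=o(u_m)$ if $\omega_m=o(1)$.*

*Proof.* We have $u_{m-1}/u_m\le1+O(1/m)=1+o(\gamma_m)$. If $\omega_m\le cA/2$ eventually, then for large $m$

$$x_m/u_m-A\le(1-c\gamma_m/2)(x_{m-1}/u_{m-1}-A).$$

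Since $\sum\gamma_m=\infty$, it follows that $x_m/u_m\le A+o(1)$. When $\omega_m=o(1)$, every $A>0$ is allowed. □

**Lemma 2** (Disagreement). *For $t$ in round $m$, let $D_{k,t}=q_{k,t-1}-e_{m-1}$. Then*

$$\langle D_{k,t}^2\rangle_m\le C\gamma_m^2,\qquad\sum_{m=1}^T\max_k|q_{k,t_m}-e_m|\le C\log(eK)\sum_{m=1}^T\gamma_m.$$

*Proof.* Let $\boldsymbol d_j$ be the vector of total local increments in round $j$, so that $\|\boldsymbol d_j\|_\infty\le C\gamma_j$. Then

$$\boldsymbol q_{t_m}(I-J)=\sum_{j=1}^m\boldsymbol d_j(W^{\ell}-J),\qquad\ell=m-j+1.$$

The $j$th term has Euclidean norm at most $C\sqrt K\bar\rho^{\ell}\gamma_j$. Since $m\le j\ell$, we have $\gamma_j\le C\ell\gamma_m$, so the sum has norm at most $C\sqrt K\gamma_m$. The first bound follows because $p_k\le b_2/K$, $\gamma_{m-1}\le C\gamma_m$, and the local steps of round $m$ move a node by at most $C\gamma_m$.

As $W^\ell$ is doubly stochastic, the $j$th term has maximum norm at most $C\gamma_j\min(2,\sqrt K\bar\rho^\ell)$. Summing over $\ell$ first gives the second bound, because $\sum_\ell\min(2,\sqrt K\bar\rho^\ell)\le C\log(eK)$. □

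**Lemma 3** (Pathwise comparison). *For each $\varepsilon>0$ there is a constant $C$ such that, with probability at least $1-\varepsilon$, for all $1\le m\le T$,*

$$z_m^2\le C\kappa^2m^{-\alpha-\beta}\log(m+1),\qquad|e_m-z_m|\le Cm^{-\alpha}(1+\kappa\log m).\tag{7}$$

*Proof. Step 1: the linear recursion.* Unrolling (6) gives $z_m=\sum_{j\le m}c_{m,j}\zeta_j$, where $c_{m,j}=\gamma_j\prod_{i=j+1}^m(1-a\gamma_i)$. Thus $z_m$ is a linear combination of the $\tilde g_{k,t}(q_{k,t-1})$ with deterministic coefficients. Their squares sum to $\kappa^2v_m$, where

$$v_m=(1-a\gamma_m)^2v_{m-1}+\gamma_m^2/E_m,\qquad v_0=0.\tag{8}$$

Lemma 1 gives $v_m\le Cm^{-\alpha-\beta}$, and Azuma's inequality gives

$$\mathbb P\{z_m^2>2Ar_{\min}^{-2}\kappa^2v_m\log(m+1)\}\le2(m+1)^{-A}.$$

For large $A$, these probabilities sum to at most $\varepsilon$. This proves the first bound. Fix a path on which it holds. The rest of the proof is deterministic.

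*Step 2: the noise cancels.* Let $y_m=e_m-z_m$ and $u_m=m^{-\alpha}(1+\kappa\log m)$. Subtracting (6) from (5) gives

$$y_m=y_{m-1}-\gamma_m\psi_m(y_{m-1}),\qquad\psi_m(y)=\langle G_k(y+z_{m-1}+D_{k,t})\rangle_m-az_{m-1}.$$

The function $\psi_m$ is nondecreasing, and $|\psi_m(y_{m-1})|\le1+a|z_{m-1}|\le C$. Since $\langle f_k(0)\rangle_m=a$, the bound (4), Lemma 2 and Step 1 give, for every $y$,

$$|\psi_m(y)-ay|\le f_+\langle|D_{k,t}|\rangle_m+C\big(y^2+z_{m-1}^2+\langle D_{k,t}^2\rangle_m\big)\le C_1(y^2+u_m).\tag{9}$$

*Step 3: the difference is trapped.* Put $\delta=f_-/(2C_1)$. Choose $M$ so that $a\gamma_m\le1$, $C_1u_m\le a\delta/4$ and $|y_m-y_{m-1}|\le\delta$ for all $m>M$. For such $m$ there are two cases.

If $|y_{m-1}|\le\delta$, then (9) gives

$$|y_m|\le(1-a\gamma_m/2)|y_{m-1}|+C_1\gamma_mu_m\le\delta.\tag{10}$$

If $|y_{m-1}|>\delta$, suppose by symmetry that $y_{m-1}>\delta$. Monotonicity and (9) give $\psi_m(y_{m-1})\ge\psi_m(\delta)\ge a\delta/4$. Hence $0<y_m\le y_{m-1}-a\delta\gamma_m/4$.

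Since $|y_M|\le C$ and $\sum\gamma_m=\infty$, the sequence enters $[-\delta,\delta]$ by a deterministic time and stays there. Thus (10) holds for large $m$, and Lemma 1 gives $|y_m|\le Cu_m$. □

**Lemma 4** (Noise at the target). *As $m\to\infty$, $\mathbb E(\zeta_m-\xi_m)^2=o(\kappa^2/E_m)$.*

*Proof.* The definition of the score gives $\mathbb E\{g_{k,t}(q)-g_{k,t}(0)\}^2=|F_k(q)-F_k(0)|/r_k$. By (4), the martingale differences $\tilde g_{k,t}(q_{k,t-1})-\tilde g_{k,t}(0)$ therefore have conditional variances at most $C\min(1,|q_{k,t-1}|)$. Orthogonality, $p_k\le b_2\kappa^2$ and Lemma 2 yield

$$\mathbb E(\zeta_m-\xi_m)^2\le\frac{C\kappa^2}{E_m}\big\{\mathbb E\min(1,|e_{m-1}|)+\gamma_m\big\}.$$

By Lemma 3, $e_m\to0$ in probability, uniformly in $T$. □

### A.2 PROOF OF THEOREM 1

*Step 1: weights.* Let $\ell_m=m^\alpha/c_\gamma$, and define backwards

$$w_T=\ell_T,\qquad w_{m-1}=a+(1-a\gamma_m)w_m.$$

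Since $\gamma_m\ell_m\to1$ and $\ell_m-\ell_{m-1}\to0$, every fixed $\lambda$ satisfies

$$a+(1-a\gamma_m)\lambda\ell_m=\lambda\ell_{m-1}+a(1-\lambda)+o(1).$$

Take $\lambda=1\pm\varepsilon$. For large $m$ we have $1-a\gamma_m\ge0$, so the bounds $(1-\varepsilon)\ell_m\le w_m\le(1+\varepsilon)\ell_m$ pass from $m$ to $m-1$. They hold at $m=T$, and hence for all large $m$. Therefore $\gamma_mw_m\to1$. The finitely many remaining backward steps give $|w_m|\le Cm^\alpha$ for all $1\le m\le T$.

*Step 2: telescoping.* By (6) and the definition of the weights,

$$w_mz_m-w_{m-1}z_{m-1}=\gamma_mw_m\zeta_m-az_{m-1}.$$

Summing and rearranging gives, for every $n\le T$,

$$\sum_{m=1}^n(ae_m-\xi_m)=a\sum_{m=1}^n(e_m-z_m)-(w_n-a)z_n+\sum_{m=1}^n(\gamma_mw_m\zeta_m-\xi_m).\tag{11}$$

By Lemma 3 and $\beta<\alpha$, the first two terms on the right are, uniformly in $n$,

$$O_p\big(T^{1-\alpha}(1+\kappa\log T)\big)\qquad\text{and}\qquad O_p\big(\kappa T^{(\alpha-\beta)/2}\sqrt{\log T}\big).$$

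The third is a martingale with increments $\gamma_mw_m(\zeta_m-\xi_m)+(\gamma_mw_m-1)\xi_m$. Their second moments are $O(\kappa^2/E_m)$, and they are $o(\kappa^2/E_m)$ as $m\to\infty$ by Lemma 4 and Step 1. Since $H_T\asymp T^{1-\beta}\to\infty$, Doob's inequality bounds its maximum by $o_p(\kappa T^{(1-\beta)/2})$.

Multiply (11) by $\sqrt{\mathfrak n_T}/(aT)\asymp\kappa^{-1}T^{(\beta-1)/2}$. The left side of (1) is then

$$O_p\big(\Delta_T+T^{(1+\beta)/2-\alpha}\log T+T^{(\alpha-1)/2}\sqrt{\log T}\big)+o_p(1).$$

Both terms with logarithms vanish by Assumption 4. □

### A.3 PROOF OF THEOREM 2 AND COROLLARY 1

The independent variables $Y_m=\xi_m/(\kappa^2\overline SH_T)^{1/2}$ have variances $s_m-s_{m-1}$. They are bounded by $C\sqrt KT^{(\beta-1)/2}\le C\Delta_T\to0$. By Theorem 1, uniformly in $s$,

$$Q_T(s)=\left(\frac{t_TH_T}{T^2}\cdot\frac{\overline S}{a^2}\right)^{1/2}\sum_{m\ge1:\,s_m\le s}Y_m+o_p(1).$$

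Assumption 4 gives $t_TH_T/T^2\to1/(1-\beta^2)$. The invariance principle now yields $Q_T\xrightarrow d\sigma_\star B$, and $s=1$ gives Corollary 1.

For $r\in(s_{m-1},s_m]$, put $m(r)=m$. Then

$$\widehat V_T=\int_0^1\Big\{Q_T(s_{m(r)})-\frac{m(r)}TQ_T(1)\Big\}^2dr.$$

Since $H_m\sim m^{1-\beta}/\{c_E(1-\beta)\}$, we have $s_{m(r)}\to r$ and $m(r)/T\to r^{1/(1-\beta)}$ uniformly. The extended continuous mapping theorem gives (2). Its denominator is almost surely positive, because $B$ is not a multiple of $r^{1/(1-\beta)}$.

For coverage, it suffices that the limit has no atoms. Condition on the bridge $B(r)-rB(1)$, which is independent of $B(1)$. Any given value of the ratio then forces $B(1)$ to be a root of a nonzero polynomial, an event of probability zero. □

### A.4 PROOF OF THEOREM 3

The second bound of Lemma 2 gives (3). Its right side is $O(\log(eK)\Delta_T)$, which vanishes under the stated condition. Hence $Q_{k,T}\xrightarrow d\sigma_\star B$, and the rest of Section A.3 applies unchanged. □

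### A.5 PROOF OF THEOREM 4

The normalizing standard deviation has order $\sigma_T=\kappa T^{-(\alpha+\beta)/2}$, and the growth condition says that $T^{-\alpha}=o(\sigma_T)$. Lemma 3 therefore gives $e_T-z_T=o_p(\sigma_T)$.

Let $z_m^\star=\sum_{j\le m}c_{m,j}\xi_j$. By orthogonality and Lemma 4, $\kappa^{-2}\mathbb E(z_m-z_m^\star)^2$ satisfies (8) with the last term replaced by $o(\gamma_m^2/E_m)$. Lemma 1 gives $z_T-z_T^\star=o_p(\sigma_T)$.

The sequence $\bar v_m=c_\gamma m^{-\alpha-\beta}/(2ac_E)$ satisfies (8) up to an error $o(\gamma_m\bar v_m)$, because $\bar v_{m-1}/\bar v_m=1+o(\gamma_m)$ and $\gamma_m/E_m\sim2a\bar v_m$. Applying Lemma 1 to $|v_m-\bar v_m|$ gives

$$\operatorname{Var}z_T^\star=\kappa^2\overline Sv_T\sim\frac{\kappa^2\overline S\gamma_T}{2aE_T}.$$

Finally, $m^\alpha|c_{m,j}|$ is bounded at $m=j$, and it is nonincreasing in $m\ge j$ once $m$ is large. The independent summands of $z_T^\star$ are thus bounded by $CT^{-\alpha}=o(\sigma_T)$. The invariance principle at time one completes the proof. □

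## B RELATION TO EXISTING PROOFS

To our knowledge, DLQ contains the only earlier proof of these theorems. Table S.1 lists what is removed from it.

Table S.1: The two proofs compared. Numbers in the middle column refer to DLQ.

| Task | DLQ | This paper |
|---|---|---|
| Scores at unequal thresholds | Two conditional moments of a random perturbation (Lemma 5) | Exact cancellation in (5)–(6) |
| Nonlinear iterates | Mean-square rate on $\Theta$ (Lemma 7) | Two deterministic cases |
| Replacing the noise | Rates in six exponent cases (Lemma 8) | Convergence in probability |
| Averaging | Four remainders, including an Abel sum split into three parts | Identity (11) |
| Uniformity in time | Lemma 9, using the sketched maximal inequality (32) | Already contained in (11) |
| Last iterate | Terminal-window estimates (35)–(40) | Lemmas 1, 3 and 4 reused |

The related arguments cover different settings and retain steps avoided here. Li et al. (2022) assume smooth, strongly convex losses and develop a dedicated inequality for the uniform remainder. Cai et al. (2026) assume exact aggregation and use both almost sure and mean-square rates. Wei et al. (2023) also isolate a linear process, and they control the remainder by a dyadic maximal inequality.

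**Step sizes.** The Abel summation in DLQ uses $|\gamma_{m+1}^{-1}-\gamma_m^{-1}|\le Cm^{\alpha-1}$. This does not follow from Assumption 4, as $\gamma_m=m^{-\alpha}\{1+(-1)^m/\log(m+2)\}$ shows. The backward weights of Section A.2 cover such schedules.

**The parameter interval.** Readings (a) and (b) cannot both be dropped. Take $K=r_1=E_m=1$, $\tau_1=1/2$ and $q_0=0$. Let the data follow the equal mixture of the uniform laws on $[0,1/2]$ and $[-T^2,0]$. Assumptions 1–4 hold with $\Theta=[0,1/2]$ and $Q^\star=0$.

The iterates are bounded by $CT^{1-\alpha}$, and with probability tending to one no observation falls in $[-CT^{1-\alpha},0]$. On that event, they follow the symmetric random walk $\sum_{j\le m}\gamma_jg_{1,j}(0)$ until it becomes positive. Since $\sum\gamma_m^2<\infty$, a long initial run of negative steps and Doob's inequality show that this walk stays at or below $-\gamma_1/2$ forever with positive probability. Thus $\widehat Q_T^{\rm st}$ is not even consistent in this example.
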